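\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Local Bayes updating can cool only logarithmically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian and multiplicative-weights updates can follow a changing learning rate in two ways.
The retempered update recomputes the posterior from the prior, and has regret $O(\sqrt T)$ at all times.
The local update multiplies the current weights by the newest factor.
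We determine the best anytime regret of the local update over all rules for choosing its rate, including line searches that see the current loss.
With three or more experts it is of order $T/\log T$, and the optimal constant tends to $1/e$ exponentially fast in the number of experts.
A predictable rule that reads only the learner's own losses comes arbitrarily close to $1/e$.
For data-independent schedules the optimal constant is $\log 2$.
These statements hold unchanged for every continuous strongly convex regularizer.
In intrinsic time the local Bayes update cannot cool at all: every guarantee is at least linear in the clock, and one constant rate matches it up to a universal factor.
\end{abstract}

\section{Introduction}

A learner that reweights experts by Bayes' rule, and does not know the horizon, must eventually lower its learning rate.
We call this \emph{cooling}.
The new rate can be applied to all the evidence seen so far, or only to the evidence still to come.
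This paper determines what the second choice costs when the rate is chosen as well as possible.

On round $t$ the learner plays $p_t\in\Delta([K])$ and observes losses $c_t\in[0,1]^K$.
With $C_T:=\sum_{t\le T}c_t$, its regret is
\[
R_T(\rho):=\sum_{t=1}^T\ip{p_t}{c_t}-\ip{\rho}{C_T},
\qquad
R_T:=\max_{\rho\in\Delta([K])}R_T(\rho).
\]
Starting from a positive prior $p_1=\pi$, the two updates are
\[
\textbf{retempered:}\quad p_{t+1}(i)\propto\pi(i)e^{-\eta_{t+1}C_t(i)},
\qquad\qquad
\textbf{local:}\quad p_{t+1}(i)\propto p_t(i)e^{-\eta_tc_t(i)}.
\]
The local update is entropic mirror descent, and it is the form used in boosting.

Balsubramani \cite{B26} gives exact regret identities for both, in terms of a cumulative variance $V_T$ called the intrinsic time.
For the retempered update with a uniform prior, the identity yields regret $O(\sqrt{V_T\log K}+\log K)$.
For the local update it contains the further term
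\[
\sum_{t=2}^T\KL(\rho\|p_t)\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr),
\]
which is left as an explicit cost.
Under the usual square-root schedule this cost can be linear in $T$ \cite{OP18}.
But \cite{B26} pairs the local update with a line search, the pressure target, which picks $\eta_t$ after seeing $c_t$ and can raise the rate as well as lower it.
Such a rule might recover a wrongly discarded expert with a few well-timed large steps.
Can some rule make the local update as good as the retempered one, and if not, what is the best it can do?

We show that, with many experts, the best anytime regret over all rules is
\[
\frac1e\cdot\frac{T}{\log T}
\]
to leading order.
Three experts already force the order $T/\log T$.
Thus the local update can be made consistent, but reaching average regret $\eps$ takes time exponential in $1/\eps$, for arbitrarily small $\eps$.
With a known horizon, the same update needs $O(\eps^{-2}\log K)$ rounds.

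\subsection{The mechanism: evidence entered at an old rate}

An expert that falls behind by $d$ at rate $\eta$ loses $\eta d$ in log-weight.
The local update never revises this entry.
We call the largest such lag the \emph{debt}.

Nature can \emph{collect} a debt $S$.
It lets the lagging expert catch up slowly while two leaders trade places.
Whatever the step sizes, this costs the learner about $\sqrt{Sn}$ over $n$ rounds.
A debt of $\eta t$ at time $t$ therefore turns into an average regret of order $\eta$ later on.

Nature can also \emph{roll a debt forward}.
It lets the lagging expert catch up while the others fall behind faster.
The learner has one scalar per round, so restoring the first expert buries the others at the same old rate.
The debt grows in proportion to elapsed time, and the learner can reduce the ratio only by accepting regret.

\subsection{The meaning of the constant}

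The following heuristic explains the constant; the proofs do not use it.
Let each phase of rolling multiply the time and the debt by $1/z$.
With losses in $[0,1]$, the returning expert then gains $z$ per round on the learner.
A learner that accepts regret $\gamma T/\log T$ can stretch the phase by $\gamma T/(z\log T)$ rounds.
This lowers the debt per round by the fraction $\gamma/(z\log T)$.
Compounded over the phases, the debt per round falls like
\[
(\log T)^{-\gamma/(z\log(1/z))}.
\]
To survive collection it must fall like $1/\log T$.
Hence $\gamma\ge z\log(1/z)$, and Nature's best choice is $z=1/e$.

\subsection{Contributions}

\paragraph{The minimax anytime rate.}
Theorem~\ref{thm:main} gives the lower bound against every deterministic rate rule.
The rule may depend on the current loss, and its values may be unbounded or negative.
The theorem also gives a predictable rule whose constant matches the lower bound as $K\to\infty$.
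The constants do not depend on the prior or the regularizer.

\paragraph{The value of adaptivity.}
For data-independent schedules the optimal constant is $\log2$ (Theorem~\ref{thm:fixed}).
With many experts, looking at the data therefore gains a factor $e\log2\approx1.88$, and looking at the current loss gains nothing more.

\paragraph{No cooling in intrinsic time.}
Every guarantee for the local Bayes update in terms of $V_T$, or of the best expert's loss, is matched by a constant rate (Theorem~\ref{thm:clock}).
In particular, no such guarantee is sublinear.

\paragraph{Guide to the paper.}
Section~\ref{sec:core} sets out the model and two identities.
Section~\ref{sec:schedules} states the main theorem and its components, and Section~\ref{sec:clock} treats intrinsic time.
Proofs are in Appendix~\ref{app:proofs}.
Logarithms are natural.
We write $\mu_t:=\ip{p_t}{c_t}$ and $r_t(\rho):=\mu_t-\ip{\rho}{c_t}$, and identify an expert $i$ with the point mass on it.

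\section{Core identities}\label{sec:core}

\subsection{Links and rate rules}

We study the recursion
\begin{equation}\label{eq:local}
\theta_0=0,\qquad p_t=\Phi(\theta_{t-1}),\qquad \theta_t=\theta_{t-1}-\eta_tc_t .
\end{equation}
A \emph{rate rule} is any sequence of functions $\eta_t=\eta_t(c_1,\dots,c_t)\in\R$.
For a given rule, $R_T^*$ is the supremum of $R_T$ over loss sequences of length $T$.
The \emph{debt} is $S_t:=\max_i\theta_t(i)-\min_i\theta_t(i)$.

A \emph{link} is a continuous map $\Phi:\R^K\to\Delta([K])$ that is invariant under adding multiples of $\one$ and satisfies, for some $A>0$,
\begin{equation}\label{eq:link}
\sum_i\Phi(\theta)(i)\,\bigl(\max_j\theta(j)-\theta(i)\bigr)\le A
\qquad\text{for all }\theta .
\end{equation}
Thus the experts that lag the leader by at least $G$ have total weight at most $A/G$.
A link is \emph{stable} if there are constants $B_0,B_1>0$ such that, for all losses and all positive rates,
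\begin{equation}\label{eq:stable}
\sum_{t=1}^T\eta_tr_t(i)\le B_0+B_1\sum_{t=1}^T\eta_t^2
\qquad\text{for all $i$ and $T$}.
\end{equation}
Stability is used only in the upper bounds.

The local Bayes update has the link $\Phi(\theta)(i)\propto\pi(i)e^{\theta(i)}$.
The Gibbs variational formula gives \eqref{eq:link} with $A=\max_i\log(1/\pi(i))$.
Let $Q_t:=\eta_t^{-2}\log\E_{i\sim p_t}e^{-\eta_t(c_t(i)-\mu_t)}$, read as $\frac12\Var_{p_t}(c_t)$ when $\eta_t=0$.
The intrinsic time is $V_T:=\sum_{t\le T}Q_t$, and the weighted identity of \cite{B26} is
\[
\sum_{t=1}^T\eta_tr_t(\rho)=\sum_{t=1}^T\eta_t^2Q_t+\KL(\rho\|\pi)-\KL(\rho\|p_{T+1}).
\]
Hoeffding's lemma gives $Q_t\le1/8$, so this link is stable with $B_0=A$ and $B_1=1/8$.

More generally, let $\psi$ be continuous and strongly convex on the simplex, and let $\Phi(\theta)$ maximize $\ip{p}{\theta}-\psi(p)$.
Then \eqref{eq:link} holds with $A=\max\psi-\min\psi$.
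The conjugate $\psi^*$ has the Lipschitz gradient $\Phi$, so $\psi^*(\theta_t)\le\psi^*(\theta_{t-1})-\eta_t\mu_t+B_1\eta_t^2$ for some $B_1$.
Summing, and using $\psi^*(\theta_T)\ge\theta_T(i)-\max\psi$, gives \eqref{eq:stable}.
This covers mirror descent with Tsallis entropies, and gradient descent with lazy projection.

\subsection{Conservation and repricing}

The lower bounds use a conservation law.
For every $y\in\R^K$ and every rate,
\begin{equation}\label{eq:conserve}
\ip{y}{c_t}=0
\quad\Longrightarrow\quad
\ip{y}{\theta_t}=\ip{y}{\theta_{t-1}}
\ \text{ and }\
\ip{y}{C_t}=\ip{y}{C_{t-1}} .
\end{equation}

The upper bounds compare the played rates with one reference rate $\bar\eta$, chosen in hindsight:
\begin{equation}\label{eq:reprice}
R_T(\rho)=\frac1{\bar\eta}\sum_{t=1}^T\eta_tr_t(\rho)+\sum_{t=1}^T\Bigl(1-\frac{\eta_t}{\bar\eta}\Bigr)r_t(\rho).
\end{equation}
Stability controls the first sum.
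Since $r_t(\rho)\in[\mu_t-1,\mu_t]$, the second is controlled by the pinball loss
\[
\ell_\mu(x):=\mu\,x_++(1-\mu)(-x)_+=\mu x+(-x)_+ .
\]

\begin{proposition}[Reduction to pinball loss]\label{prop:pinball}
Run a stable link at rates $\eta_t=\kappa/u_t$, where $\kappa>0$.
Suppose that the following hold uniformly over loss sequences.
\begin{enumerate}
\item[(a)] $u_t\ge\max\{1,\ \log t-O(1)\}$.
\item[(b)] For each large $T$ there is $\lambda\in[1,M\log T]$, which may depend on the losses, with
$\sum_{t\le T}\ell_{\mu_t}(u_t-\lambda)\le(\beta+o(1))T$.
\end{enumerate}
Then $R_T^*\le(\beta+\kappa MB_1+o(1))\,T/\log T$.
\end{proposition}

The term $\kappa MB_1$ can be made as small as we like.
The design problem is therefore to raise $u_t$ like $\log t$ while keeping its whole history close to a single level.

\section{Schedules and the price of cooling}\label{sec:schedules}

For $K\ge3$ and $m:=K-1$, define
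\[
\gamma_K:=\frac1e\cdot\frac{1-me^{1-m}+(m-1)e^{-m}}{(1-e^{-m})^2}\ \ge\ \frac{1-me^{1-m}}{e}\ >\ 0 .
\]
For example, $\gamma_3>0.196$ and $\gamma_8>0.364$, while $1/e<0.368$.

\begin{theorem}[Minimax anytime regret of the local update]\label{thm:main}
Let $K\ge3$.
\begin{enumerate}
\item[(i)] For every link and every rate rule, there is an infinite loss sequence on which
\[
\limsup_{T\to\infty}\ \frac{R_T}{T/\log T}\ \ge\ \gamma_K .
\]
\item[(ii)] For every stable link and every $\eps>0$, there is a predictable rate rule with values in $(0,1)$ such that
\[
R_T^*\le\Bigl(\frac1e+\eps\Bigr)\frac{T}{\log T}
\qquad\text{for all large }T .
\]
\end{enumerate}
\end{theorem}

Three experts are necessary in (i).
With two experts, any nonconstant $c_t$ lets an unrestricted rule move to any state, up to multiples of $\one$.
The rule can then copy a retempered learner that skips constant rounds.

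To describe the lower bound, fix a link and a rule, and call a finite loss sequence a \emph{history}.
A history of length at least $3$ is \emph{$\gamma$-safe} if $R_T\le\gamma T/\log T$ holds at its end and at the end of every finite extension.
Extensions of a safe history are safe.
We show that no history is $\gamma$-safe when $\gamma<\gamma_K$.

\subsection{Collecting a debt}

\begin{lemma}[Collection]\label{lem:collect}
Let $K\ge3$, and suppose $S_t\ge16A$.
Let $0<\eps\le1/4$ and $n\le S_t/(16A\eps^2)$.
Then there are a comparator $\rho$ and $n$ further loss vectors such that $r_s(\rho)\ge\eps/8$ for $t<s\le t+n$.
This holds for any initial state $\theta_0$.
\end{lemma}

The difficulty is that a single large step could erase the debt.
The proof uses a convex potential and chooses each loss vector almost tangent to its level set.
A step of any size or sign then lowers the potential by only $O(A\eps^2)$.

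\begin{corollary}[Safe histories have small debt]\label{cor:small}
If $\gamma<1$, every $\gamma$-safe history of length $t\ge e^{128}$ has $S_t<10^4A\,t/\log t$.
\end{corollary}

\subsection{Rolling a debt forward}

A learner with sublinear regret cannot keep its debt bounded.

\begin{lemma}[Creating a debt]\label{lem:seed}
Let $K\ge3$ and $\gamma>0$.
The debt is unbounded over the extensions of any $\gamma$-safe history.
\end{lemma}

Once the debt exceeds a constant, Nature can make it grow almost linearly in time.

\begin{lemma}[Rolling]\label{lem:roll}
Let $K\ge3$ and $0<\gamma<\gamma_K$.
Every $\gamma$-safe history has an infinite extension with times $t_j\to\infty$ such that, for some $\alpha<1$,
\[
S_{t_j}\ge Ae^j
\qquad\text{and}\qquad
t_j=O(e^jj^{\alpha}).
\]
\end{lemma}

Along these times $S_t\log t/t\to\infty$, which contradicts Corollary~\ref{cor:small}.
The rolling uses only $K-1$ distinct loss vectors, each repeated in long runs.
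Its analysis applies \eqref{eq:conserve} twice: to $\theta_t$ to bound the debt from below, and to $C_t$ to bound the elapsed time from above.

\subsection{An optimal schedule}

Fix $\delta\in(0,1/4]$ and put $b:=1/e+\delta$.
The rule keeps a running average $f_t$ of the learner's loss, and a level $\lambda_t$ that will serve as the reference in Proposition~\ref{prop:pinball}.
Start from $f_1:=1/2$, $\lambda_0:=1$ and $E_0(\lambda):=\lambda-1$.
On round $t$ set
\begin{equation}\label{eq:rule}
\begin{aligned}
u_t&:=\lambda_{t-1}+b/f_t,
&\eta_t&:=\delta^2/u_t,\\
E_t(\lambda)&:=E_{t-1}(\lambda)+\ell_{f_t}(u_t-\lambda)-b,\qquad
&\lambda_t&:=\text{the largest zero of }E_t,\\
\tilde\mu_t&:=\delta+(1-2\delta)\mu_t,
&f_{t+1}&:=f_t+\delta^3(\tilde\mu_t-f_t).
\end{aligned}
\end{equation}
The rule has a pinball budget of $b$ per round.
It plays the largest $u_t$ that this budget allows at the current level, and then raises the level as far as the accumulated budget permits.
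The rate $\eta_t$ depends only on $\mu_1,\dots,\mu_{t-1}$.

\begin{lemma}[The level rises logarithmically]\label{lem:rule}
The rule \eqref{eq:rule} is well defined, and $\lambda_t$ is nondecreasing.
On every loss sequence,
\[
\lambda_{T-1}\ge\log\frac{\delta^2T}{2},
\qquad
\lambda_T\le\lambda_1+\frac3\delta\lceil\log_2T\rceil,
\qquad
\sum_{t=1}^T\ell_{\mu_t}(u_t-\lambda_T)\le\frac{(b+\delta)T+\delta^{-3}(\lambda_T+1)}{1-2\delta}.
\]
\end{lemma}

The first bound holds because $b$ exceeds $\max_f f\log(1/f)=1/e$.
This is the same maximum that fixes Nature's best growth ratio.

\subsection{Less adaptivity and more}

\begin{theorem}[Data-independent schedules]\label{thm:fixed}
For every $K\ge3$ and every stable link, the infimum of $\limsup_T R_T^*\log T/T$ over data-independent positive schedules is $\log2$.
It is approached by $\eta_t=\kappa/\log(t+2)$ as $\kappa\downarrow0$.
\end{theorem}

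In the other direction, access to several recent loss vectors does not change the order.

\begin{corollary}[Optimism and finite momentum]\label{cor:memory}
Let $K\ge3$, and replace the update in \eqref{eq:local} by $\theta_t=\theta_{t-1}-\sum_{l=0}^{L-1}\eta_{t,l}\,c_{t-l}$, with $c_s=0$ for $s\le0$.
For any real coefficients depending on $c_1,\dots,c_t$, some loss sequence has $\limsup_TR_T\log T/T\ge\gamma_K/L$.
\end{corollary}

The case $L=2$ includes the mirror-descent form of optimistic multiplicative weights, with the last loss as its forecast.

\section{Guarantees in intrinsic time}\label{sec:clock}

Logarithmic cooling is possible because rolling a debt takes many rounds, during which the learner's regret allowance grows.
On a data-dependent clock Nature can build a debt almost for free.
Define
\[
U_T:=\max\Bigl\{\sum_{t=1}^T\bigl(\max_ic_t(i)-\min_ic_t(i)\bigr)^2,\ \ \min_iC_T(i)\Bigr\}.
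\]
This quantity dominates the intrinsic time $V_T$, the cumulative variance $\sum_t\Var_{p_t}(c_t)$, and the best expert's loss.
A nondecreasing guarantee in any of these implies the same guarantee in $U_T$.

\begin{theorem}[Constant rates are optimal in intrinsic time]\label{thm:clock}
Run the local Bayes update on $K\ge3$ experts, with uniform prior and any rate rule.
Suppose $R_T\le F(U_T)$ on every history, where $F$ is finite and nondecreasing and $F(1)\ge\log K$.
Put $\eta:=(\log K)/F(1)$.
Then
\[
F(v)\ \ge\ 10^{-7}\Bigl(\frac{\log K}{\eta}+\eta v\Bigr)
\qquad\text{for all }v\ge1 .
\]
\end{theorem}

By the weighted identity, the constant rate $\eta$ guarantees $R_T\le(\log K)/\eta+\eta V_T$.
So no controller for the local update improves on a constant rate by more than a universal factor.
This covers the square-root clock and every choice of pressure target in \cite{B26}.

\section{Related work}

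Table~\ref{tab:compare} places the results beside the known guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Setting} & \textbf{Retempered update} & \textbf{Local update}\\
\midrule
Known horizon & $O(\sqrt{T\log K})$ & $O(\sqrt{T\log K})$ \cite{FS97}\\
Anytime, square-root schedule & $O(\sqrt{T\log K})$ \cite{CL06} & $\Theta(T)$ \cite{OP18}\\
Anytime, best fixed schedule & $O(\sqrt{T\log K})$ & $T/\log T$, constant $\log2$\\
Anytime, best rate rule & $O(\sqrt{T\log K})$ & $T/\log T$, constant in $[\gamma_K,1/e]$\\
Intrinsic time & $O(\sqrt{V_T\log K}+\log K)$ \cite{B26} & $\Theta(\eta^{-1}\log K+\eta V_T)$, $\eta$ fixed\\
\bottomrule
\end{tabular}
\caption{Worst-case regret with $K\ge3$ experts and a uniform prior. The last three entries on the right are proved here.}
\label{tab:compare}
\end{table}

\subsection{Mirror descent and dual averaging}

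The retempered update is entropic dual averaging \cite{N09}, and its variance-driven tunings go back to \cite{CMS07,REGK14}.
The closest earlier result is that of Orabona and P\'al \cite{OP18}.
They show that entropic mirror descent with scale-free square-root rates has linear regret, by exploiting its unbounded Bregman divergence.
Fang, Harvey, Portella and Friedlander \cite{FHPF22} observe that other power-law schedules do not restore the optimal rate.
They repair the algorithm by mixing each iterate with the initial one.
Amir et al.\ \cite{AAKLM20} separate the two updates on corrupted stochastic losses.
These lower bounds concern specified schedules, for which Nature knows when the rate will be small.
Theorem~\ref{thm:main} optimizes over all rules.
A gap between fixed-horizon and anytime step sizes also occurs in smooth offline optimization, for data-independent schedules \cite{TFZH26}.

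\subsection{Sources of the techniques}

The weighted identity and the intrinsic time come from \cite{B26}, and \eqref{eq:stable} is the standard mirror-descent inequality.
Lemma~\ref{lem:collect} is in the spirit of the iteration lower bounds of Klein and Young \cite{KY15}.
There the difficulty comes from the number of experts, and here it comes from the state.
Geometric phases with optimal ratio $e$ are familiar from online bidding \cite{CK06}.
The pinball loss is that of quantile regression \cite{KB78}.
Replacing $\mu_t$ by a running average is a one-dimensional use of weak calibration \cite{KF08}.

\section{Discussion}

The two updates obey the same one-step identity and agree at a constant rate.
They differ in whether old evidence can be discounted, and no choice of rate makes up for that difference.
An anytime method with regret $O(T^{1-\eps})$ must leave the class \eqref{eq:local}.
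Retempering, stabilization \cite{FHPF22}, fixed share \cite{HW98} and greedy Euclidean projection \cite{Z03} all do so by removing part of the debt.

The results have three limits.
For a fixed $K$, the optimal constant is located only within $[\gamma_K,1/e]$.
The constants are asymptotic, and we make no claim about the horizon at which they become visible.
Finally, Nature uses the learner's state, which it can compute for any deterministic rule.
Randomized rules against an oblivious Nature are not covered.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof for Section~\ref{sec:core} (core identities)}

\begin{proof}[Proof of Proposition~\ref{prop:pinball}]
Take $\bar\eta=\kappa/\lambda$ in \eqref{eq:reprice}, so that $1-\eta_t/\bar\eta=(u_t-\lambda)/u_t$.
Since $r_t(i)\in[\mu_t-1,\mu_t]$, we have $r_t(i)x\le\ell_{\mu_t}(x)$ for every $x$.
With \eqref{eq:stable}, this gives
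\[
R_T\le\frac{\lambda B_0}{\kappa}+\lambda\kappa B_1\sum_{t=1}^T\frac1{u_t^2}+\sum_{t=1}^T\frac{\ell_{\mu_t}(u_t-\lambda)}{u_t}.
\]
The first term is $O(\log T)$.
Because $u_t,\lambda\ge1$, each round contributes $O(\lambda)$ to the other two terms.
The rounds $t\le T/\log^3T$ therefore contribute $O(T/\log^2T)$ in total.
On the remaining rounds, (a) gives $u_t\ge(1-o(1))\log T$.
By (b), and since $\ell_\mu\ge0$, they contribute at most $(\kappa MB_1+\beta+o(1))T/\log T$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:schedules} (the lower bound)}

\begin{proof}[Proof of Lemma~\ref{lem:collect}]
Let $I_1$ consist of one maximizer of $\theta_t$, let $I_3$ consist of one minimizer, and let $I_2$ contain the other experts.
Let $\rho$ give these groups the masses $\frac14,\frac14,\frac12$, in the order $I_1,I_2,I_3$.
For the current state $\theta$, let $q_k$ be the weight of $I_k$ under $\Phi(\theta)$, and put
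\[
\vartheta_k:=\max_{i\in I_k}\theta(i),\qquad
x:=\vartheta_1-\vartheta_2,\qquad
y:=\vartheta_1+\vartheta_2-2\vartheta_3 .
\]
Let $h(x):=x^2/(32A)$ for $|x|\le8A$, and $h(x):=|x|/2-2A$ otherwise.
This function is convex and differentiable, with $|h'|\le\frac12$ and $0\le h(x)\le|x|$.
The potential is $\Psi:=y+h(x)$.
Initially $\Psi\ge y\ge S_t$.

On each round put
\[
\chi:=\one\{|x|\le4A\},\qquad
\xi:=q_1-q_2-(\tfrac12-q_3)h'(x).
\]
Choose $\sigma\in\{\pm1\}$ with $\sigma\xi=|\xi|$, and let $w:=\sigma h'(x)-\eps\chi$.
Give the three groups the losses
\[
\tfrac12(1+\sigma),\qquad\tfrac12(1-\sigma),\qquad\tfrac12(1+w).
\]
They lie in $[0,1]$, since $|w|\le\frac34$.

\emph{The potential falls slowly.}
A step at any rate $\eta\in\R$ sends $x$ to $x-\eta\sigma$ and $y$ to $y+\eta w$.
So $\Psi$ changes by
\[
\bigl[h(x-\eta\sigma)-h(x)+\eta\sigma h'(x)\bigr]-\eta\eps\chi .
\]
If $\chi=0$, this is nonnegative by convexity.
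If $\chi=1$, it is a convex function of $\eta$ that equals $\eta^2/(32A)-\eta\eps$ for $|\eta|\le4A$.
Its derivative vanishes at $\eta=16A\eps\le4A$, so its minimum over $\R$ is $-8A\eps^2$.
Hence $\Psi\ge S_t-8A\eps^2n\ge S_t/2\ge8A$ throughout the $n$ rounds.

\emph{Every round costs regret.}
The group $I_3$ lags the leader by at least
\[
\max\{\vartheta_1,\vartheta_2\}-\vartheta_3=\tfrac12(y+|x|)\ge\tfrac12\Psi\ge4A .
\]
So $q_3\le\frac14$ by \eqref{eq:link}.
The round's regret to $\rho$ is
\[
\tfrac12\bigl[\sigma(q_1-q_2)-(\tfrac12-q_3)w\bigr]
=\tfrac12\bigl[|\xi|+(\tfrac12-q_3)\eps\chi\bigr].
\]
If $\chi=1$, this is at least $\eps/8$.
If $\chi=0$, one of $I_1,I_2$ also lags by at least $4A$, and together with $I_3$ it has weight at most $\frac14$.
Then $|q_1-q_2|\ge\frac12$ and $|\xi|\ge\frac14$, so the regret is at least $\frac18$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
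Suppose $S_t\ge10^4At/\log t$.
Put $\eps:=32/\log t\le\frac14$ and $n:=\lceil16t/\eps\rceil$, so that $t\le n\le17t/\eps$.
Then $16A\eps^2n\le8704At/\log t\le S_t$, and Lemma~\ref{lem:collect} applies.
At time $T=t+n\le2n$,
\[
R_T\ge\frac{\eps n}{8}-t\ge\frac{\eps n}{16}\ge\frac{\eps T}{32}\ge\frac{T}{\log T}.
\]
This contradicts safety.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Write $\bar\theta$ for the orthogonal projection of $\theta$ onto $\one^\perp$.
Suppose the debt is bounded.
Then the supremum $M$ of $\|\bar\theta\|_2$ over all extensions is finite.
By uniform continuity there is $\zeta>0$ such that points within distance $\zeta$ in the ball of radius $M$ have images under $\Phi$ within $\frac14$ in $\ell_1$.
Choose an extension whose state satisfies $\|\bar\theta\|_2^2>M^2-\zeta^2$.

Since $K\ge3$, there is a nonconstant vector $v$ orthogonal to $\bar\theta$.
Scaling $v$ and adding multiples of $\one$ preserve orthogonality, so we may assume $\min v=0$ and $\max v=1$.
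Replacing $v$ by $\one-v$ if necessary, we may also assume $\ip{\Phi(\theta)}{v}\ge\frac12$.

Now play $v$ forever.
The projected state moves along a line through $\bar\theta$ that is orthogonal to $\bar\theta$.
By Pythagoras it stays within $\zeta$ of $\bar\theta$.
The learner therefore loses at least $\frac14$ on every round while some expert loses nothing.
This contradicts safety.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:roll}]
By Lemma~\ref{lem:seed}, extend the history to a time $t_0\ge3$ with $S_{t_0}\ge4eA$.
Label the experts $0,1,\dots,m$, so that $0$ maximizes $\theta_{t_0}$ and $1$ minimizes it.
For $j\ge1$, let $i_j\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$.
Define the lags behind expert $0$, in the state and in the true loss, by
\[
g_t(i):=\theta_t(0)-\theta_t(i),
\qquad
d_t(i):=C_t(i)-C_t(0)=R_t(0)-R_t(i).
\]
Put $z:=1/e$ and $a:=(z-z^m)/(1-z^m)\in(0,1)$, so that
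\begin{equation}\label{eq:balance}
a=(1-a)\sum_{l=1}^{m-1}z^l .
\end{equation}

\emph{Step 1: the phases.}
Phase $j\ge1$ starts at time $t_{j-1}$.
It repeats the vector that gives loss $0$ to expert $i_j$, loss $a$ to expert $0$, and loss $1$ to all others.
It ends at the first time $t_j\ge t_{j-1}$ with $g_{t_j}(i_j)\le2^jA$, and may be empty.

On each round of the phase, \eqref{eq:link} gives $p_t(i_j)\le2^{-j}$.
The learner therefore loses at least $a(1-2^{-j})\ge a/2$, while $i_j$ loses nothing.
By safety, the phase ends.
The same estimate gives $r_t(0)\ge-2^{-j}$ during the phase.
Also $R_{t_0}(0)\ge-t_0$, and $t/\log t$ is increasing for $t\ge3$.
Safety now gives
\begin{equation}\label{eq:floor}
d_t(i)\ge-b_j\quad\text{for all $i$ and }t_0\le t\le t_j,
\qquad\text{where }
b_j:=\frac{\gamma t_j}{\log t_j}+\sum_{k=0}^j2^{-k}t_k .
\end{equation}
Let $X_j:=\max_{0\le k\le j}z^kt_k\ge3$.
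Substituting $t_k\le X_je^k$, and using $\sum_{l\ge0}(2/e)^l<4$, we get
\begin{equation}\label{eq:bj}
z^jb_j\le\eps_jX_j,
\qquad\text{where }\eps_j:=\frac\gamma j+2^{2-j}.
\end{equation}

\emph{Step 2: the conserved quantity.}
For a vector $f$ indexed by $\{1,\dots,m\}$, let $\Lambda_j(f):=\sum_{l=1}^mz^{j+l}f(i_{j+l})$.
Since $i_{j+m}=i_j$,
\[
\Lambda_j(f)=\Lambda_{j-1}(f)-(1-z^m)z^jf(i_j).
\]
A round of phase $j$ adds a vector $v$ to $d$ and adds $\eta_tv$ to $g$.
Here $v(i_j)=-a$, and the other entries of $v$ equal $1-a$.
By \eqref{eq:balance}, $\Lambda_{j-1}(v)=0$.
So $\Lambda_{j-1}(g)$ and $\Lambda_{j-1}(d)$ are constant during phase $j$, whatever the rates.
Writing $G_j:=\Lambda_j(g_{t_j})$ and $D_j:=\Lambda_j(d_{t_j})$, we obtain
\begin{equation}\label{eq:recursion}
G_j=G_{j-1}-(1-z^m)z^jg_{t_j}(i_j),
\qquad
D_j=D_{j-1}-(1-z^m)z^jd_{t_j}(i_j).
\end{equation}

\emph{Step 3: the debt grows.}
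At time $t_0$ all lags $g(i)$ are nonnegative, so $G_0\ge zS_{t_0}\ge4A$.
By \eqref{eq:recursion} and the stopping rule,
\[
G_j\ge4A-A\sum_{k\ge1}(2/e)^k\ge A .
\]
On the other hand $G_j\le z^jS_{t_j}$, because $\sum_{l\ge1}z^l<1$.
Hence $S_{t_j}\ge Ae^j$.
In particular, $t_j\to\infty$.

\emph{Step 4: time grows only slightly faster.}
We have $D_0\le t_0$.
By \eqref{eq:floor}, \eqref{eq:bj} and \eqref{eq:recursion},
\begin{equation}\label{eq:Dupper}
D_j\le Y_j,
\qquad\text{where }Y_j:=t_0+(1-z^m)\sum_{k=1}^j\eps_kX_k .
\end{equation}
For a lower bound, let $j\ge m$ and $1\le l\le m$.
Expert $i_{j+l}$ has lost $1$ on every round from the end of phase $j+l-m$ to time $t_j$.
So $d_{t_j}(i_{j+l})\ge-b_j+(1-a)(t_j-t_{j+l-m})$.
Multiply by $z^{j+l}$ and sum over $l$.
The time difference vanishes at $l=m$, and $z^{j+l}t_{j+l-m}\le z^mX_j$.
With \eqref{eq:balance} and \eqref{eq:bj}, this gives
\begin{equation}\label{eq:Dlower}
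D_j\ge a\,z^jt_j-\bigl((1-a)(m-1)z^m+\eps_j\bigr)X_j .
\end{equation}
Put $\beta:=a-(1-a)(m-1)z^m$.
Substituting the value of $a$ shows that $\beta=(1-z^m)\gamma_K$.
Since $\gamma<\gamma_K$, we can fix $\beta'\in(0,\beta)$ with $\alpha:=(1-z^m)\gamma/\beta'<1$.

Call $j$ a \emph{record} if $X_j=z^jt_j$.
If there are finitely many records, then $X_j$ is bounded and we are done.
Suppose there are infinitely many.
At a record $j\ge m$, \eqref{eq:Dupper} and \eqref{eq:Dlower} give
\[
(\beta-\eps_j)X_j\le Y_j\le Y_{j-1}+\eps_jX_j .
\]
Thus $\beta'X_j\le Y_{j-1}$ at every large record.
Between records $X_j$ is constant and $Y_j$ increases, so the same inequality holds for every large $j$.
Therefore
\[
Y_j\le Y_{j-1}\Bigl(1+\frac{(1-z^m)\eps_j}{\beta'}\Bigr)=Y_{j-1}\Bigl(1+\frac\alpha j+O(2^{-j})\Bigr).
\]
It follows that $Y_j=O(j^\alpha)$, and so $t_j\le e^jX_j=O(e^jj^\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
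Let $0<\gamma<\gamma_K$, and note that $\gamma_K<1$.
Suppose some history is $\gamma$-safe.
Lemma~\ref{lem:roll} gives safe histories with $S_{t_j}\ge Ae^j$ and $t_j/\log t_j=O(e^jj^{\alpha-1})=o(e^j)$.
This contradicts Corollary~\ref{cor:small}.

So every history of length at least $3$ has a finite extension, possibly trivial, that ends with $R_T>\gamma T/\log T$.
Take such an extension, append one arbitrary round, and repeat along a sequence $\gamma\uparrow\gamma_K$.
The union of these histories is the required sequence.
\end{proof}

\subsection{Proofs for Section~\ref{sec:schedules} (the upper bound and variants)}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
Throughout, $f_t\in[\delta,1-\delta]$ and $b<1$.
Each $E_t$ is continuous and tends to $+\infty$ as $\lambda\to\infty$.
Since $\ell_{f_t}(b/f_t)=b$, induction gives $E_t(\lambda_{t-1})=E_{t-1}(\lambda_{t-1})=0$.
So $\lambda_t$ exists, $\lambda_t\ge\lambda_{t-1}\ge1$, and $E_t\ge0$ on $[\lambda_t,\infty)$.
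The equation $E_T(\lambda_T)=0$ implies
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\ell_{f_t}(u_t-\lambda_T)\le bT .
\end{equation}

\emph{The level rises fast enough.}
Let $J_t:=\int_{\lambda_t}^\infty E_t(\lambda)e^{-\lambda}\,d\lambda\ge0$, so that $J_0=1/e$.
For $x\ge0$,
\[
(E_t-E_{t-1})(\lambda_{t-1}+x)=-f_tx+(x-b/f_t)_+ .
\]
The integral of the right side against $e^{-x}$ over $x\ge0$ is $e^{-b/f_t}-f_t$.
The inequality $f\log(1/f)\le1/e$ gives $e^{-b/f}\le fe^{-\delta/f}\le fe^{-\delta}$.
Hence this integral is at most $-\delta(1-e^{-\delta})\le-\delta^2/2$.
On $[\lambda_{t-1},\lambda_t]$ we have $E_t\ge E_{t-1}-b\ge-b$.
Therefore
\[
J_t\le J_{t-1}-\frac{\delta^2}{2}e^{-\lambda_{t-1}}+b\bigl(e^{-\lambda_{t-1}}-e^{-\lambda_t}\bigr).
\]
Summing over $t\le T$ and using monotonicity gives $\frac{\delta^2}{2}Te^{-\lambda_{T-1}}\le(1+b)/e<1$.
This is the first claim.

\emph{The level does not rise too fast.}
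For $t\le n$ we have $u_t\le\lambda_n+1/\delta$, and hence $\ell_{f_t}(u_t-\lambda_{2n})\ge\delta(\lambda_{2n}-\lambda_n-1/\delta)$.
Applying \eqref{eq:budget} with $T=2n$ gives $\lambda_{2n}\le\lambda_n+3/\delta$.
Iterating proves the second claim.

\emph{The running average is accurate enough.}
Since $\ell_\mu(x)$ is affine in $\mu$ with slope $x$,
\[
\sum_{t=1}^T\bigl(\ell_{\tilde\mu_t}-\ell_{f_t}\bigr)(u_t-\lambda_T)
=\delta^{-3}\sum_{t=1}^T(f_{t+1}-f_t)\Bigl(\lambda_{t-1}-\lambda_T+\frac b{f_t}\Bigr).
\]
Summation by parts gives
\[
\sum_{t=1}^T(f_{t+1}-f_t)(\lambda_{t-1}-\lambda_T)=\sum_{s=1}^T(\lambda_s-\lambda_{s-1})(f_1-f_{s+1})\le\lambda_T .
\]
Next, $y_t:=(f_{t+1}-f_t)/f_t$ satisfies $|y_t|\le\delta^2$.
Since $y\le\log(1+y)+y^2$ for $|y|\le\frac12$,
\[
\sum_{t=1}^Ty_t\le\log\frac{f_{T+1}}{f_1}+\delta^4T\le1+\delta^4T .
\]
Combining these estimates with \eqref{eq:budget},
\[
\sum_{t=1}^T\ell_{\tilde\mu_t}(u_t-\lambda_T)\le(b+\delta)T+\delta^{-3}(\lambda_T+1).
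\]
Finally, $\ell_{\tilde\mu_t}(x)=\delta|x|+(1-2\delta)\ell_{\mu_t}(x)$, which gives the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Use the rule \eqref{eq:rule}.
The value $\lambda_1$ depends only on $\delta$, and $3/\log2<5$.
By Lemma~\ref{lem:rule}, Proposition~\ref{prop:pinball} applies with $\kappa=\delta^2$, $\lambda=\lambda_T$ and $M=5/\delta$.
It gives
\[
\limsup_{T\to\infty}\frac{R_T^*}{T/\log T}\le\frac{1/e+2\delta}{1-2\delta}+5B_1\delta .
\]
The right side is below $1/e+\eps$ when $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For the upper bound, apply Proposition~\ref{prop:pinball} with $u_t=\log(t+2)$, $\lambda=\log(T/2)$ and $M=1$.
Since $\ell_\mu(x)\le|x|$, we may take $\beta=\int_0^1|\log2s|\,ds=\log2$.

For the lower bound, suppose a positive schedule has $\limsup_TR_T^*\log T/T<\gamma<\log2$.
Then every sufficiently long history is $\gamma$-safe.
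Let $H(t):=\sum_{s\le t}\eta_s$.
Since $S_t\le H(t)$, Lemma~\ref{lem:seed} shows that $H(t)\to\infty$.
Choose $t_0$ such that $H(t_0)\ge4A$ and all histories of length $t_0$ are safe.
Let $t_j$ be the first $t\ge t_{j-1}$ with
\[
H(t)\ge2H(t_{j-1})-(3/2)^jA .
\]
Then $2^{-j}H(t_j)\ge4A-A\sum_{k\ge1}(3/4)^k=A$.

Fix $j$.
For $t_{j-1}$ rounds give expert $1$ loss $1$ and the others loss $0$, and then reverse the losses until time $t_j$.
Before each reversed round, expert $1$ lags by more than $(3/2)^jA$.
The learner therefore loses at least $1-(2/3)^j$ on that round, and
\[
\bigl(1-(2/3)^j\bigr)t_j-2t_{j-1}\le R_{t_j}\le\frac{\gamma t_j}{\log t_j}.
\]
Put $X_j:=\max_{k\le j}2^{-k}t_k\ge1$.
If $X_j>X_{j-1}$, then $t_j=2^jX_j\ge2^j$, and the last display gives
\[
\Bigl(1-(2/3)^j-\frac{\gamma}{j\log2}\Bigr)X_j\le X_{j-1}.
\]
This also holds when $X_j=X_{j-1}$.
Hence $t_j=O(2^jj^{\gamma/\log2})$, and $t_j/\log t_j=o(2^j)$.

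The history in which expert $1$ alone loses $1$ on each of $t_j$ rounds is safe, and its debt is $H(t_j)\ge2^jA$.
For large $j$ this contradicts Corollary~\ref{cor:small}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:memory}]
Follow each loss vector by $L-1$ zero vectors.
Over one such block, the state moves by a scalar multiple of the block's first vector.
The blocks thus define a rate rule for \eqref{eq:local}, with the same regret.
Apply Theorem~\ref{thm:main}(i) to that rule.
\end{proof}

\subsection{Proof for Section~\ref{sec:clock} (intrinsic time)}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
Put $B:=F(1)>1$ and $\eps:=\eta/2304$, and note that $\eta\le1$.
We claim that
\begin{equation}\label{eq:claim}
F(n+1)\ge\frac{\eps n}{2304}\qquad\text{for every integer }n\ge0 .
\end{equation}
If $\eps n<2304B$, this follows from $F(n+1)\ge B$.
Otherwise put $N:=\lceil\eps n/16\rceil\ge144B$.

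Split the experts into groups of sizes $1$, $K-2$ and $1$, and use losses that are constant on groups.
The group weights then follow the three-expert Bayes link with uniform prior, started from $\theta_0=(0,\log(K-2),0)$.
For this link $A=\log3$, so $16A<18$.

Repeat the group losses $(0,\ 4B/N^2,\ 1/N)$.
During the first $N^2$ rounds we have $U_t\le1$, so the regret is at most $B$.
If the first group had weight below $\frac23$ on all these rounds, the regret would be at least $4B/3$.
Hence, after some $t<N^2$ rounds, the first group has at least twice the weight of the second.
With $H:=\sum_{s\le t}\eta_s$, this means
\[
\frac{4BH}{N^2}\ge\log(2K-4)\ge\frac12\log K,
\qquad\text{and so}\qquad
S_t\ge\frac HN\ge\frac{N\eta}8 .
\]
Therefore $S_t\ge18\log K\ge16A$, and $16A\eps^2n\le18\cdot16N\eps=N\eta/8\le S_t$.

Apply Lemma~\ref{lem:collect} for $n$ rounds.
Every expert had lost at most $N$ by time $t$, so
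\[
R_{t+n}\ge\frac{\eps n}8-N\ge\frac{\eps n}{16}-1\ge\frac{\eps n}{32}.
\]
Since $U_{t+n}\le n+1$, this proves \eqref{eq:claim}.

For $v\ge1$, take $n=\lfloor v\rfloor-1\ge v-2$.
Then $\eta v\le2+2304^2F(v)$.
Also $(\log K)/\eta=B\le F(v)$ and $F(v)>1$.
Adding these gives $(\log K)/\eta+\eta v\le(3+2304^2)F(v)\le10^7F(v)$.
\end{proof}

\end{document}
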